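# Bayesian Network Policy Gradient Beyond Nash: Coalitions, Sequential Equilibria and Global Optimality in Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network (BN) joint policy lets each agent condition on the actions of its parents in a directed acyclic graph (DAG). Chen and Zhang (2023) proved that tabular softmax policy gradient over such policies reaches a Nash policy, assuming that the policies converge and that every policy visits every state. We remove both assumptions and determine exactly which DAGs give three stronger guarantees for the same unregularized algorithm.

- The limit always resists joint deviations by a coalition if and only if the information of its members is nested.
- An agent always learns a best response to all parent actions at visited states, including those whose probability vanishes, if and only if its parents are pairwise adjacent.
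- The limit is globally optimal in every game that decomposes over the DAG if and only if the parents of every agent are pairwise adjacent.

In particular, a game whose interaction graph has treewidth $w$ is solved to optimality with at most $w$ parents per agent, from every initialization and without any exploration assumption.

## 1. Introduction

Cooperative multi-agent reinforcement learning (MARL) usually optimizes product policies, under which agents act independently given the state. Gradient ascent over this class can stop at a poor equilibrium, because no agent can react to a teammate's change of action. BN joint policies (Chen & Zhang, 2023) allow such reactions along the edges of a DAG.

The existing guarantee for plain BN policy gradient does not show that these reactions are learned. Suppose agent 2 observes agent 1, both choose from $\{0,1\}$, and the reward is $1$ at $(0,0)$, $2$ at $(1,1)$ and $0$ otherwise. It is a Nash policy for both agents to always play $0$. Agent 2 responds badly to action $1$, but Nash equilibrium does not constrain its response to an action that is never played. Earlier analyses exclude such outcomes by assuming that all parent actions keep positive probability, or by adding a regularizer.

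This raises the question we study: *on which DAGs does unregularized BN policy gradient learn the responses that it stops using, and what does this imply for its limit?*

Our first contribution is Theorem 5.3. The iterates converge to a Nash policy in every finite cooperative Markov game, and the limit has the following further properties.

| Property of the limit | Condition on the DAG |
|---|---|
| Coalition $C$ has no profitable joint deviation | $C$ is nested |
| Agent $i$ is sequentially rational at every visited state | The parents of $i$ form a clique |
| Global optimality in games that decompose over the DAG | All parent sets are cliques |

Our second contribution, Theorem 6.1, shows that each condition is necessary, for every DAG.

Section 2 discusses earlier work. Sections 3 and 4 give the model and the solution concepts. Section 5 states the convergence results, Section 6 states their converses, and Section 7 concludes. The proofs are in the appendices.

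## 2. Related Work

**Policy gradient with product policies.** Agarwal et al. (2021) proved global convergence of single-agent softmax policy gradient under state coverage. Zhang et al. (2022) proved convergence to Nash policies in Markov potential games with isolated stationary points. Robertson et al. (2025) showed that REINFORCE samples every action infinitely often, and deduced global convergence in finite-horizon MDPs. That exploration property concerns one decision maker. It can fail for the joint actions of several agents, and our graph conditions come from this failure.

**BN policies.** The closest result is Theorem 5.5 of Chen and Zhang (2023), which we strengthen. Their Corollary 5.8 gives optimality for the complete DAG under a further visitation assumption. Chen et al. (2026a) prove near-optimality of *regularized* policy gradient for fully correlated subteams in decomposable environments. Chen et al. (2026b) analyze natural policy gradient, either assuming that all parent actions are explored or enforcing this by a log barrier.

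Ding et al. (2025) show that local optimality at all parent actions implies global optimality when the DAG is suitably matched to a coordination graph (Guestrin et al., 2002). They reach such policies by policy iteration, which updates every parent action directly. We show when plain gradient ascent does so on its own. Our guarantees are asymptotic and do not replace finite-time bounds for those other algorithms.

**Convergence of gradient trajectories.** The non-oscillation theorem of Do et al. (2026) implies policy convergence for the continuous-time gradient flow. We need convergence for a fixed step size, and prove it as a tool in Appendix A.2. The idea of dividing the objective by its leading monomial comes from Kurdyka et al. (2000). Expansions in iterated logarithms appear in Soudry et al. (2018) for linear classification.

## 3. Preliminaries

**Cooperative Markov game.** A cooperative Markov game (MG) has agents $\mathcal N=\{1,\dots,N\}$, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^N$. It has transitions $P$, an initial distribution $\mu$, a discount factor $\gamma\in(0,1)$, and a shared reward $r$ with values in $[r_{\min},r_{\max}]$, where $r_{\min}<r_{\max}$.

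For a joint policy $\pi:\mathcal S\to\Delta(\mathcal A)$, let $V_\pi$ and $Q_\pi$ be the value functions, and let $V_\pi(\mu)=\mathbb E_{s\sim\mu}V_\pi(s)$. The unnormalized visitation measure is $d^\pi_\mu(s)=\sum_{h\ge0}\gamma^h\Pr^\pi(s_h=s)$. These quantities are rational functions of $\pi$ with no poles on the compact set of policies. The performance difference identity (Kakade & Langford, 2002) reads

$$V_{\pi'}(\mu)-V_\pi(\mu)=\sum_s d^{\pi'}_\mu(s)\,\mathbb E_{a\sim\pi'(\cdot|s)}\big[Q_\pi(s,a)-V_\pi(s)\big].\tag{1}$$

A policy is *optimal* if it maximizes $V_\pi(\mu)$ over all joint policies.

## 4. Bayesian Network Joint Policies and Their Solution Concepts

Let $\mathcal G$ be a DAG on $\mathcal N$, with the agents numbered in a topological order. Write $\mathcal P^i$ for the parents of $i$, and $\mathcal P^i_+=\mathcal P^i\cup\{i\}$. A *BN policy* is a tuple of local policies $\pi^i(a^i|s,a^{\mathcal P^i})$, whose product is $\pi(a|s)$.

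For $B\subseteq\mathcal N$, let $\pi(a^B|s)$ be the marginal of $a^B$. For a fully mixed $\pi$, define

$$Q_\pi(s,a^B)=\mathbb E_\pi[Q_\pi(s,a)\mid s,a^B],\qquad A^i_\pi(s,a^{\mathcal P^i},a^i)=Q_\pi(s,a^{\mathcal P^i_+})-Q_\pi(s,a^{\mathcal P^i}).$$

**Definition 4.1 (Coalition stability).** A BN policy $\pi$ is *$C$-stable*, for $C\subseteq\mathcal N$, if $V_{\pi'}(\mu)\le V_\pi(\mu)$ for every BN policy $\pi'$ on $\mathcal G$ that agrees with $\pi$ outside $C$. It is a *Nash policy* if it is $\{i\}$-stable for every $i$.

**Definition 4.2 (Sequential rationality).** Agent $i$ is *sequentially rational at $s$* under $\pi$ if there are fully mixed BN policies $\pi_n\to\pi$ with

$$\limsup_n A^i_{\pi_n}(s,a^{\mathcal P^i},a^i)\le0\quad\text{for all }a^{\mathcal P^i},a^i.$$

If one sequence serves all agents and states, $\pi$ is a *sequential equilibrium*.

This is the stationary, one-step form of the notion of Kreps and Wilson (1982). The sequence supplies the agent's beliefs after parent actions of probability zero.

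**Definition 4.3 (Graph conditions).** A *clique* is a possibly empty set of pairwise adjacent agents. The DAG is *perfect* if every $\mathcal P^i$ is a clique (Lauritzen, 1996). A coalition $C$ is *nested* if $\mathcal P^i_+\subseteq\mathcal P^j$ for all $i<j$ in $C$.

Lines, trees directed away from their roots, and disjoint unions of complete DAGs are perfect. In a nested coalition, each member sees the actions of the earlier members and everything they saw.

**Definition 4.4 (Decomposable game).** A function on $\mathcal A$ is *clique-additive* if it is a sum of terms, each depending only on the actions of one clique. The game *decomposes over $\mathcal G$* if $r(s,\cdot)$ and $P(s'|s,\cdot)$ are clique-additive for all $s,s'$.

## 5. Convergence of Tabular Softmax BN Policy Gradient to Refined Equilibria

The local policies are $\pi^i_\theta(a^i|s,a^{\mathcal P^i})\propto\exp(\theta^i_{s,a^{\mathcal P^i},a^i})$. With $V_\theta=V_{\pi_\theta}$, the dynamics are

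$$\theta_{t+1}=\theta_t+\eta\nabla_\theta V_{\theta_t}(\mu).\tag{2}$$

We write $\pi_t,d_t,Q_t,A^i_t$ for the quantities at $\theta_t$, and set $w_t(s,a^B)=d_t(s)\pi_t(a^B|s)$.

**Lemma 5.1 (Gradient form; Chen & Zhang, 2023, Lemma 5.1).**

$$\frac{\partial V_{\theta_t}(\mu)}{\partial\theta^i_{s,a^{\mathcal P^i},a^i}}=w_t(s,a^{\mathcal P^i})\,\pi^i_t(a^i|s,a^{\mathcal P^i})\,A^i_t(s,a^{\mathcal P^i},a^i).$$

Their factor $1/(1-\gamma)$ is contained here in the unnormalized measure $d_t$.

**Assumption 5.2 (State coverage).** $d^\pi_\mu(s)>0$ for all $\pi$ and $s$.

Chen and Zhang prove that the limit of (2) is Nash under Assumption 5.2, the assumption that the limit exists, and $\eta\le(1-\gamma)^3/(8N(r_{\max}-r_{\min}))$. We use Assumption 5.2 only where it is named.

### 5.1 Asymptotic Behavior of the Dynamics

**Theorem 5.3 (Convergence beyond Nash, proof in Appendix A).** Take any cooperative MG, any DAG $\mathcal G$, any $\theta_0$, and

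$$0<\eta<\frac{4(1-\gamma)^2}{r_{\max}-r_{\min}}.\tag{3}$$

Then all local policies converge under (2). The limit $\pi_*$ satisfies $V_{\pi_*}(\mu)-V_{\pi_t}(\mu)=O(1/t)$ and the following.

**(a)** It is $C$-stable for every nested coalition $C$. In particular, it is a Nash policy.

**(b)** Every agent whose parents form a clique is sequentially rational at every state with $d^{\pi_*}_\mu(s)>0$. If $\mathcal G$ is perfect and Assumption 5.2 holds, $\pi_*$ is a sequential equilibrium.

**(c)** If $\mathcal G$ is perfect and the game decomposes over $\mathcal G$, then $\pi_*$ is optimal.

The constant in $O(1/t)$ depends on the game, the DAG, the step size and the initialization.

The proof follows the *total* weight $\sum_t w_t(s,a^{\mathcal P^i})$ of a parent action. The weight $w_t$ acts as a learning rate, and an agent learns its best response whenever this sum diverges, even if $w_t\to0$. Divergence passes from an agent's parents to each of its own actions, and hence to every joint action of a clique. It can fail for two nonadjacent agents. If each deviates with probability $O(1/t)$, their joint deviation can have the summable probability $O(1/t^2)$.

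**Corollary 5.4 (Optimality with sparse DAGs, proof in Appendix A.5).** Let $\eta$ satisfy (3), and let $\mu$ and $\theta_0$ be arbitrary.

1. On the complete DAG, (2) converges to an optimal policy in every game.
2. Suppose rewards and transitions are additive over the cliques of an undirected graph of treewidth $w$. Then there is a DAG with at most $w$ parents per agent on which (2) converges to an optimal policy.
3. Suppose $\mathcal G$ is perfect, Assumption 5.2 holds, and each $Q_{\pi_*}(s,\cdot)$ is uniformly within $\varepsilon$ of a clique-additive function. Then $V_{\pi_*}(\mu)$ is within $2(N+1)\varepsilon/(1-\gamma)$ of the optimal value.

Part 1 is Corollary 5.8 of Chen and Zhang without its convergence assumption or either visitation assumption.

## 6. Necessity of the Graph Conditions

**Theorem 6.1 (Converse, proof in Appendix B).** Fix any DAG $\mathcal G$. The following hold for all step sizes satisfying (3).

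**(a)** If $C$ is not nested, there are a one-state game and an initialization for which $\pi_*$ is not $C$-stable.

**(b)** If $\mathcal P^i$ is not a clique, there are a one-state game that decomposes over $\mathcal G$ and a nonempty open set of initializations for which agent $i$ is not sequentially rational under $\pi_*$, and $\pi_*$ is not optimal.

One-state games satisfy Assumption 5.2. Thus each property in the table of Section 1 holds for all games and initializations in its scope exactly when the corresponding graph condition holds.

## 7. Conclusion

Unregularized tabular BN policy gradient always converges to a Nash policy, and the DAG determines which of three stronger guarantees also hold. For sequential rationality and global optimality, the resulting design rule is to connect any two agents that share a child. Our analysis uses exact gradients. Sampled gradients and explicit finite-time bounds are not treated.

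## A. Proof of Theorem 5.3 and Corollary 5.4

Sections A.1 and A.2 prove convergence of the policies and advantages. Sections A.3–A.5 identify the limit.

### A.1 Smoothness

**Lemma A.1.** The third derivatives of $V_\theta(\mu)$ are bounded, and

$$\|\nabla^2_\theta V_\theta(\mu)\|\le\beta:=\frac{r_{\max}-r_{\min}}{2(1-\gamma)^2}.$$

*Proof.* The value is smooth on the compact set of local policies, and the softmax has bounded derivatives of every order. This gives the first claim.

For the second we use the martingale argument of Yuan et al. (2022). Shift the reward so that $|r|\le(r_{\max}-r_{\min})/2$. Let $L_h$ be the log-probability of the history through step $h$, and let primes denote derivatives along a unit vector $u$.

The score $L_h'$ is a sum of martingale differences, one for each move of an agent. The conditional variance of such a term is the variance, under the local policy, of the entries of $u$ in the parameter block being used. This is at most half the squared norm of that block. The blocks used in one time step are distinct, so these variances add up to at most $(h+1)/2$. Also, $-L_h''$ is the sum of the same variances. Hence

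$$|(\mathbb E r_h)''|=\big|\mathbb E\big[r_h\big((L_h')^2+L_h''\big)\big]\big|\le(r_{\max}-r_{\min})(h+1)/2.$$

Multiply by $\gamma^h$ and sum over $h$. ∎

### A.2 Convergence of the Iterates

Let $\mathcal R$ be the class of smooth functions $F$ on a Euclidean space for which $x\mapsto F(\log x_1,\dots,\log x_d)$ is semialgebraic. It contains $\theta\mapsto V_\theta(\mu)$. It is closed under adding constants and under multiplication by $e^{\langle m,\cdot\rangle}$ for rational vectors $m$.

A subspace is *rational* if it is spanned by rational vectors, and $\Pi_U$ is the orthogonal projection onto $U$. We write $\log_j$ for the $j$-fold iterated logarithm, with $\log_0t=t$. The letters $c,K$ denote positive constants that may change from line to line.

**Proposition A.2.** Let $f\in\mathcal R$ be bounded below, with $\|\nabla^2f\|\le\beta$ and bounded third derivatives. Let $\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t)$ with $0<\eta<2/\beta$. Then $f(\theta_t)$ decreases to its limit at rate $O(1/t)$, and there are $k\ge0$ and vectors $v_1,\dots,v_k,b$ with

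$$\theta_t=\sum_{j=1}^k v_j\log_jt+b+o(1).$$

The proof needs three lemmas. We use two results of Bierstone and Milman (1988, Theorem 0.1 and Corollary 4.9).

- A compact semialgebraic set is the image of a compact real analytic manifold under an analytic map.
- Suppose an analytic function on a manifold vanishes identically on no component. After composition with a suitable proper surjective analytic map from another manifold, it is locally a monomial times a nonvanishing analytic function.

**Lemma A.3.** Let $F\in\mathcal R$, and let $(\Theta_n)$ be a sequence with $F(\Theta_n)$ bounded. Along a subsequence there are integer vectors $m_1,\dots,m_q$, with $q\ge0$, and numbers $\ell_{n,j}\to\infty$ such that

$$\Theta_n=\sum_j\ell_{n,j}m_j+O(1),\qquad |\langle\nabla F(\Theta_n),m_j\rangle|\le Ke^{-\ell_{n,j}}\big(1+|\nabla F(\Theta_n)|\big).$$

*Proof.* Let $M$ bound $|F(\Theta_n)|$, and put $p_i(\Theta)=e^{\Theta_i}/(1+e^{\Theta_i})$. The closure of $\{(p(\Theta),F(\Theta)):|F(\Theta)|\le M\}$ is compact and semialgebraic. Write it as the image of an analytic map $(\hat p,\hat F)$ on a compact manifold.

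Put $\chi=\prod_i\hat p_i(1-\hat p_i)$. Discard the components on which $\chi\equiv0$, which contain no preimage of our sequence. By the second cited result, we may assume that $\chi$ is locally a monomial times a nonvanishing function. The same then holds for each of its factors.

Choose preimages $y_n$ of our points, pass to a convergent subsequence, and take such local coordinates $y$ centered at the limit. Let $y_1,\dots,y_q$ be the coordinates that divide $\chi$. Where $\chi\ne0$, the functions $\Theta_i(y)=\log\hat p_i-\log(1-\hat p_i)$ satisfy

$$\Theta(y)=\sum_{j\le q}(-\log|y_j|)\,m_j+B(y),\qquad \hat F(y)=F(\Theta(y)),$$

with integer vectors $m_j$ and analytic $B$. Applying $-y_j\partial_j$ to the second identity gives

$$-y_j\partial_j\hat F=\langle\nabla F,\,m_j-y_j\partial_jB\rangle.$$

Both claims follow with $\ell_{n,j}=-\log|y_{n,j}|$. ∎

**Lemma A.4.** Let $F\in\mathcal R$.

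1. There is $K$ such that $|F|\le K|\nabla F|$ wherever $|F|\le1/K$.
2. For every subspace $U$, vector $w$ and number $M$, there is $\delta>0$ such that
$$|\langle\nabla F(\Theta),w\rangle|\le\delta^{-1}|\Pi_U\nabla F(\Theta)|+e^{-\delta\sigma}\big(1+|\nabla F(\Theta)|\big)$$
whenever $\sigma\ge1/\delta$, $|F(\Theta)|\le M$ and $\operatorname{dist}(\Theta-\sigma w,U)\le\delta\sigma$.
3. If $F(\Theta_n)$ is bounded and $\nabla F(\Theta_n)\to\omega$, there is a rational subspace $L\perp\omega$ with $\operatorname{dist}(\Theta_n,L)=O(1)$ along a subsequence.

*Proof.* For part 3, take $L=\operatorname{span}(m_1,\dots,m_q)$ in Lemma A.3.

If part 1 fails, there are $\Theta_n$ with $0<|F(\Theta_n)|\to0$ and $\nabla F(\Theta_n)/F(\Theta_n)\to0$. Apply part 3 to $(\Theta,\sigma)\mapsto e^\sigma F(\Theta)$ at $\sigma_n=-\log|F(\Theta_n)|$. Along a subsequence its gradient tends to $(0,\pm1)$. Therefore $\sigma_n$ is bounded along a subsequence, a contradiction.

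If part 2 fails, take a counterexample $(\Theta_n,\sigma_n)$ for each $\delta=1/n$ and apply Lemma A.3. We may assume that each $\ell_{n,j}/\sigma_n$ has a limit in $[0,\infty]$. Let $J$ index the positive limits. The distance from $\sigma_nw$ to $U+\operatorname{span}(m_j:j\in J)$ is $o(\sigma_n)$, so $w$ belongs to this subspace. Consequently, at $\Theta_n$,

$$|\langle\nabla F,w\rangle|\le K|\Pi_U\nabla F|+Ke^{-c\sigma_n}(1+|\nabla F|).$$

For large $n$ this contradicts the choice of the counterexamples. ∎

Let $U$ be a rational subspace, $g\in\mathcal R$, and $\theta(\tau)$ a locally Lipschitz curve defined for large $\tau$. Put $\xi=\Pi_{U^\perp}\theta$. We call the curve *near-gradient for $(U,g)$* if $g(\theta(\tau))\to0$ and, for some $\alpha>0$,

$$\xi'=-\nabla g(\theta)+\epsilon,\qquad (g\circ\theta)'=-|\xi'|^2+\rho,\qquad \int_T^\infty(|\epsilon|^2+|\rho|)\,d\tau=O(T^{-1-\alpha}).\tag{4}$$

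The identities are understood almost everywhere.

**Lemma A.5 (Removing one direction).** For such a curve, either $\xi$ converges or there is a nonzero $v\perp U$ with the following two properties.

1. The function $z=\langle v,\theta\rangle/|v|^2$ is such that $z-\log\tau$ converges.
2. In a new time $\tau^+\sim c\log\tau$, the curve is near-gradient for $(U+\mathbb Rv,g^+)$ with some $g^+\in\mathcal R$.

*Proof.* **Step 1: an energy bound.** Let $E(T)=\int_T^\infty|\xi'|^2d\tau$. By (4), it is finite and

$$g(\theta(T))=E(T)+O(T^{-1-\alpha}).\tag{5}$$

For large $T$ and $\tau\in[T,2T]$, Lemma A.4(1) gives

$$E(2T)\le E(\tau)\le K(|\xi'(\tau)|+|\epsilon(\tau)|)+O(T^{-1-\alpha}).$$

Squaring and integrating over $[T,2T]$ gives $TE(2T)^2\le K(E(T)+1/T)$. Thus $b(T)=TE(T)$ obeys $b(2T)^2\le K(b(T)+1)$. It is therefore bounded along a dyadic sequence, and monotonicity of $E$ gives $E(T)=O(1/T)$.

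**Step 2: logarithmic time.** Put

$$\sigma=\log\tau,\quad Y=d\xi/d\sigma,\quad G=\tau g(\theta),\quad \tilde\epsilon=\tau\epsilon,\quad \tilde\rho=\tau^2\rho.$$

Let $F(\theta,\sigma)=e^\sigma g(\theta)$, which is in $\mathcal R$. Along the curve,

$$F=G=O(1),\qquad \nabla F=(\tilde\epsilon-Y,\,G),\qquad dG/d\sigma=G-|Y|^2+\tilde\rho,$$

and

$$\int_S^{S+1}|Y|^2d\sigma\le e^{S+1}E(e^S)=O(1).\tag{6}$$

Say that a function $\phi(\sigma)$ *decays* if $\int_S^\infty|\phi|\,d\sigma=O(e^{-cS})$ for some $c>0$. Summing (4) over dyadic intervals shows that $|\tilde\epsilon|^2$ and $\tilde\rho$ decay.

By (6), $u=\xi/\sigma$ is bounded. Let $v$ be a limit point of $u$ of **least norm**, and put $\kappa=G-\langle v,Y\rangle$. Apply Lemma A.4(2) to $F$, the subspace $U\times\{0\}$ and the vector $(v,1)$. Since $Y\perp U$, we obtain $\delta>0$ such that, for large $\sigma$,

$$|u-v|\le\delta\quad\Longrightarrow\quad|\kappa|\le h:=K|\tilde\epsilon|+Ke^{-\delta\sigma}(1+|Y|).\tag{7}$$

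By (6) and Cauchy–Schwarz on unit intervals, $h$, $h^2$ and $h|Y|$ decay.

**Step 3: $u$ converges to $v$.** Put $y=\langle v,\xi-\sigma v\rangle$ and $W=G+y$. Direct differentiation gives

$$dW/d\sigma=-|Y-v|^2+\kappa+\tilde\rho.\tag{8}$$

Suppose $u\not\to v$. Then there are $\delta'\in(0,\delta]$ and intervals $[\sigma_n,\sigma_n']$ tending to infinity, on which $|u-v|\le\delta'$, with $u(\sigma_n)\to v$ and $|u(\sigma_n')-v|=\delta'$. We may assume $u(\sigma_n')\to v'$.

Since $Y-v$ is the derivative of $\sigma(u-v)$, Cauchy–Schwarz gives

$$\int_{\sigma_n}^{\sigma_n'}|Y-v|^2d\sigma\ge(\delta'^2-o(1))\,\sigma_n'.$$

On the other hand, $W(\sigma_n')-W(\sigma_n)=(\langle v,v'-v\rangle+o(1))\,\sigma_n'$. By (7) and (8), $\langle v,v'-v\rangle\le-\delta'^2$. Hence

$$|v'|^2=|v|^2+2\langle v,v'-v\rangle+\delta'^2\le|v|^2-\delta'^2,$$

contradicting the choice of $v$. So $u\to v$, and $|\kappa|\le h$ for all large $\sigma$.

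**Step 4: the case $v=0$.** Here $G=\kappa$ decays. By (5), so does $e^\sigma E(e^\sigma)$. Since $E$ is monotone, $e^SE(e^S)=O(e^{-cS})$. The inequality in (6) then shows that $|Y|$ is integrable, so $\xi$ converges.

**Step 5: the case $v\neq0$.** We have $W=o(\sigma)$, so (8) gives $\int^S|Y-v|^2d\sigma=o(S)$. There are therefore times $\sigma_n\to\infty$ at which $Y\to v$, $\tilde\epsilon\to0$ and $\kappa\to0$. At these times $\nabla F\to\omega:=(-v,|v|^2)$.

Take $L$ from Lemma A.4(3), and enlarge it by $U\times\{0\}$. It remains rational and orthogonal to $\omega$. Along a subsequence, $(\theta,\sigma_n)$ stays within bounded distance of $L$. This has two consequences.

First, dividing by $\sigma_n$ shows that $(v,1)\in L$. Let $L_0$ be the image of $L$ under deletion of the last coordinate, and let $\hat v=v/|v|^2$. Then $\hat v\in L_0$, and $\langle\hat v,m\rangle=\lambda$ for every $(m,\lambda)\in L$. These conditions form a rational linear system. Its solution is unique, since the difference of two solutions lies in $L_0\cap L_0^\perp$. Hence $\hat v$ is rational.

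Second, $y(\sigma_n)=-\langle\omega,(\theta,\sigma_n)\rangle$ is bounded, and so is $W(\sigma_n)$. By (8), $Y-v\in L^2$ and $W$ converges. Moreover,

$$G-|v|^2=\langle v,Y-v\rangle+\kappa\in L^2,\qquad \frac{dG}{d\sigma}=\kappa-\langle v,Y-v\rangle-|Y-v|^2+\tilde\rho\in L^2+L^1.$$

As $G$ is bounded, $(G-|v|^2)^2$ and its derivative are integrable. Thus $G\to|v|^2$, and $z-\sigma=y/|v|^2$ converges.

**Step 6: the new system.** Since $z=\langle\hat v,\theta\rangle$ with $\hat v$ rational, the function

$$g^+=e^{z}g-|v|^2\lim e^{z-\sigma}$$

is in $\mathcal R$. It tends to zero along the curve. Define $\tau^+$ by $d\tau^+=e^{\sigma-z}d\sigma$, so that $\tau^+\sim c\sigma$. Let $\xi^+$ be the projection of $\theta$ onto $(U+\mathbb Rv)^\perp$. Then

$$\frac{d\xi^+}{d\tau^+}=e^{z-\sigma}\big(Y-\langle v,Y\rangle\hat v\big),\qquad \nabla g^+=e^{z-\sigma}(\tilde\epsilon-Y+G\hat v),$$

$$\frac{d(g^+\circ\theta)}{d\tau^+}=e^{2(z-\sigma)}\big(-|Y|^2+\tilde\rho+\langle\hat v,Y\rangle G\big).$$

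The two identities in (4) therefore hold with

$$\epsilon^+=e^{z-\sigma}(\tilde\epsilon+\kappa\hat v),\qquad \rho^+=e^{2(z-\sigma)}\big(\tilde\rho+\kappa\langle\hat v,Y\rangle\big).$$

Both $|\epsilon^+|^2$ and $\rho^+$ decay, which implies the tail bound in (4). ∎

*Proof of Proposition A.2.* By the descent lemma, $f(\theta_t)$ decreases to a limit $f_\infty$. Put

$$g=\eta(f-f_\infty),\qquad g_t=g(\theta_t),\qquad \Delta_t=-\nabla g(\theta_t),\qquad H_t=\nabla^2g(\theta_t).$$

Then $g_t-g_{t+1}\ge(1-\eta\beta/2)|\Delta_t|^2$. By Lemma A.4(1), eventually $g_{t+1}\le g_t-cg_t^2$. Therefore

$$g_t=O(1/t),\qquad\sum_{t\ge T}|\Delta_t|^2=O(T^{-1}),\qquad\sum_{t\ge T}|\Delta_t|^3=O(T^{-3/2}).$$

We have $\Delta_{t+1}=(I-H_t)\Delta_t+O(|\Delta_t|^2)$ and $H_{t+1}=H_t+O(|\Delta_t|)$. Hence $q_t=\langle\Delta_t,H_t\Delta_t\rangle$ satisfies

$$q_t-q_{t+1}=\langle\Delta_t,H_t^2(2I-H_t)\Delta_t\rangle+O(|\Delta_t|^3)\ge(2-\eta\beta)|H_t\Delta_t|^2-O(|\Delta_t|^3).$$

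Some $t_0\in[T/2,T]$ has $|\Delta_{t_0}|^2=O(T^{-2})$. Summing from $t_0$ and using $q_t\to0$ gives $\sum_{t\ge T}|H_t\Delta_t|^2=O(T^{-3/2})$.

Interpolate the iterates linearly. On $(t,t+1)$, the identities in (4) hold with $U=\{0\}$,

$$\epsilon=\nabla g(\theta(\tau))-\nabla g(\theta_t),\qquad \rho=\langle\epsilon,\Delta_t\rangle.$$

Since $|\epsilon|\le|H_t\Delta_t|+O(|\Delta_t|^2)$, the tails of $|\epsilon|^2$ and $|\rho|$ are $O(T^{-3/2})$ and $O(T^{-5/4})$. The curve is thus near-gradient.

Apply Lemma A.5 repeatedly. The dimension of $U$ grows each time, so after some number $k$ of steps the remaining component $\xi$ converges. The directions $v_1,\dots,v_k$ are orthogonal. The successive times satisfy $\tau_0=t$ and $\tau_j\sim c_j\log\tau_{j-1}$, so $\log\tau_{j-1}-\log_jt$ converges. Hence $\langle v_j,\theta_t\rangle/|v_j|^2-\log_jt$ converges for every $j$, which gives the expansion. ∎

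**Lemma A.6.** Under (3), the local policies converge to a BN policy $\pi_*$, and $V_{\pi_*}(\mu)-V_{\pi_t}(\mu)=O(1/t)$. Every ratio of two local action probabilities has a limit in $[0,\infty]$. Every $A^i_t(s,a^{\mathcal P^i},a^i)$ has a finite limit, denoted $A^i_*(s,a^{\mathcal P^i},a^i)$.

*Proof.* By Lemma A.1, Proposition A.2 applies to $f=-V_\theta(\mu)$. The exponential of each coordinate of $\theta_t$ then has the form

$$(c+o(1))\prod_{j=1}^k(\log_{j-1}t)^{\lambda_j},\qquad c>0.$$

Sequences of this form are closed under sums, products and quotients, and each has a limit in $[0,\infty]$. This covers the local probabilities, their ratios, and all conditional probabilities $\pi_t(a|s)/\pi_t(a^B|s)$. Since also $Q_t(s,a)\to Q_{\pi_*}(s,a)$, the advantages converge. ∎

### A.3 Which Responses Are Learned

Call $(s,a^B)$ *persistent* if $\sum_tw_t(s,a^B)=\infty$. For $B=\emptyset$ we call the state $s$ persistent. Every restriction of a persistent pair to a smaller set is persistent. By finiteness, a persistent pair also has a persistent extension to any larger set.

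States in the support of $\mu$ are persistent. To pass to other states we use

$$d_t(s')\ge\gamma\sum_aw_t(s,a)P(s'|s,a).\tag{9}$$

The first half of the next lemma is a deterministic, weighted analogue of the exploration property of Robertson et al. (2025). The second half adapts the argument of Agarwal et al. (2021).

**Lemma A.7.** If $(s,a^{\mathcal P^i})$ is persistent, then for every $a^i$ the pair $(s,a^{\mathcal P^i_+})$ is persistent and $A^i_*(s,a^{\mathcal P^i},a^i)\le0$.

*Proof.* Suppress $i,s,a^{\mathcal P^i}$, and write $x_t(b)$ and $p_t(b)$ for the parameter and probability of a local action $b$. By Lemma 5.1,

$$x_{t+1}(b)-x_t(b)=\eta w_tp_t(b)A_t(b),\qquad\sum_bp_t(b)A_t(b)=0.$$

In particular, the steps are bounded and $\sum_bx_t(b)$ is constant.

Suppose $\sum_tw_tp_t(a)<\infty$ for some local action $a$. Then $x_t(a)$ converges, so it has a lower bound $m$. Whenever $x_t(b)\le m$, we have $p_t(b)\le p_t(a)$. The steps that $x_t(b)$ takes from such positions therefore have finite total size. Hence every $x_t(b)$ is bounded below. Their sum is constant, so all are bounded. Then $p_t(a)\ge c$, which contradicts $\sum_tw_t=\infty$. This proves persistence.

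Now suppose $A_*(a)>0$. By the first part, $x_t(a)\to+\infty$, and $x_t(b)\to-\infty$ whenever $A_*(b)<0$. Let

$$H=\{b:p_t(b)/p_t(a)\to\infty\}.$$

For $b\notin H$ this ratio has a finite limit by Lemma A.6, and that limit is zero if $A_*(b)<0$. Thus

$$\lim_t\sum_{b\notin H}\frac{p_t(b)}{p_t(a)}A_t(b)\ge A_*(a)>0.$$

It follows that eventually $\sum_{b\in H}p_t(b)A_t(b)<0$. So $H$ is nonempty and $\sum_{b\in H}x_t(b)$ is eventually nonincreasing. But every $b\in H$ eventually has $x_t(b)\ge x_t(a)\to\infty$, a contradiction. ∎

**Lemma A.8 (Cliques are explored).** In any DAG, if $s$ is persistent and $B$ is a clique, then $(s,a^B)$ is persistent for every $a^B$.

*Proof.* We use induction on $|B|$, the empty case being the hypothesis. Let $i=\max B$ and $B'=B\setminus\{i\}$, so that $B'\subseteq\mathcal P^i$. By induction $(s,a^{B'})$ is persistent. Extend it to a persistent pair on $\mathcal P^i$, append $a^i$ by Lemma A.7, and restrict to $B$. ∎

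### A.4 Elimination on Perfect DAGs

The next lemma is variable elimination. Its second part is a sparse version of the advantage decomposition of Kuba et al. (2022).

**Lemma A.9.** Let $\mathcal G$ be perfect and let $\phi$ be clique-additive.

1. If $\phi\ge0$, it is a sum of nonnegative terms, each depending on one clique.
2. If $a\sim\pi(\cdot|s)$ for a fully mixed BN policy $\pi$, then
$$\phi(a)-\mathbb E\phi=\sum_i\Big(\mathbb E[\phi\mid a^{\mathcal P^i_+}]-\mathbb E[\phi\mid a^{\mathcal P^i}]\Big).$$

*Proof.* Start from $\phi_N=\phi$. For part 1, obtain $\phi_{i-1}$ from $\phi_i$ by minimizing over $a^i$. For part 2, average over $a^i\sim\pi^i(\cdot|s,a^{\mathcal P^i})$ instead.

Suppose $\phi_i$ is a clique-additive function of $a^1,\dots,a^i$. Its terms involving $a^i$ add up to a function of $a^{\mathcal P^i_+}$. Either operation replaces this function by a function of $a^{\mathcal P^i}$ and leaves the other terms unchanged. Since $\mathcal P^i$ is a clique, $\phi_{i-1}$ is clique-additive. Also, $\phi_i-\phi_{i-1}$ depends only on the clique $\mathcal P^i_+$.

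Now write $\phi=\phi_0+\sum_i(\phi_i-\phi_{i-1})$. In part 1 every term is nonnegative. In part 2, $\phi_i=\mathbb E[\phi\mid a^1,\dots,a^i]$, and

$$\phi_i-\phi_{i-1}=\mathbb E[\phi_i-\phi_{i-1}\mid a^{\mathcal P^i_+}]=\mathbb E[\phi\mid a^{\mathcal P^i_+}]-\mathbb E[\phi\mid a^{\mathcal P^i}].$$

The last step uses that $a^i$ is independent of $a^1,\dots,a^{i-1}$ given $a^{\mathcal P^i}$. ∎

### A.5 Proofs of the Main Statements

*Proof of Theorem 5.3.* Convergence and the rate are given by Lemma A.6.

**(a)** Let $C=\{i_1<\dots<i_k\}$ be nested, and let $\pi'$ agree with $\pi_*$ outside $C$. We first show that everything this deviation reaches is persistent.

Fix a persistent state $s$ and a joint action $a$ with $\pi'(a|s)>0$. Put

$$c^m_t=\prod_{l\le m}\pi_t^{i_l}(a^{i_l}|s,a^{\mathcal P^{i_l}}),\qquad c^0_t=1.$$

By nestedness, $c_t^{m-1}$ depends on $a$ only through $a^{\mathcal P^{i_m}}$. Therefore

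$$\pi_t(a^{\mathcal P^{i_m}}|s)=c^{m-1}_t\sum_{\bar a}\ \prod_{j<i_m,\ j\notin C}\pi^j_t(\bar a^j|s,\bar a^{\mathcal P^j}),$$

where $\bar a$ ranges over the actions of agents $1,\dots,i_m-1$ that agree with $a$ on $\mathcal P^{i_m}$. The sum is bounded, and the term given by $a$ has a positive limit. So $\pi_t(a^{\mathcal P^{i_m}}|s)$ is within constant factors of $c^{m-1}_t$.

Consequently, if $\sum_td_t(s)c_t^{m-1}=\infty$, then $(s,a^{\mathcal P^{i_m}})$ is persistent, and Lemma A.7 gives $\sum_td_t(s)c^m_t=\infty$. By induction these statements hold for all $m$. Since $\pi_t(a|s)/c^k_t$ has a positive limit, $(s,a)$ is persistent. By (9), so is each of its successor states.

Starting from the support of $\mu$, we conclude that every state with $d^{\pi'}_\mu(s)>0$ is persistent. Lemma A.7 then gives

$$A^i_*(s,a^{\mathcal P^i},a^i)\le0\qquad\text{whenever }i\in C\text{ and }d^{\pi'}_\mu(s)\,\pi'(a|s)>0.\tag{10}$$

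Next, let $\pi^{(m)}$ use $\pi'$ for $i_1,\dots,i_m$ and $\pi_*$ for everyone else. Fix $s$ with $d^{\pi'}_\mu(s)>0$, and let $i=i_m$. The policies $\pi^{(m-1)}$, $\pi^{(m)}$ and $\pi'$ agree on all agents before $i$, so they give $a^{\mathcal P^i}$ the same law. Fix a value of $a^{\mathcal P^i}$ with positive probability under this law, and any $a^i$.

Given $a^{\mathcal P^i_+}$, the factors of $i_1,\dots,i_m$ are constant, again by nestedness. The conditional law of the remaining actions under $\pi_t$ is thus proportional to $\prod_{j\notin\{i_1,\dots,i_m\}}\pi^j_t$. Its normalizer has a positive limit by the choice of $a^{\mathcal P^i}$. So it converges to the law $\nu$ proportional to the same product with $\pi_*$ in place of $\pi_t$.

This $\nu$ is also the conditional law under both $\pi^{(m-1)}$ and $\pi^{(m)}$, wherever those are defined. With $q(a^i)=\mathbb E_\nu Q_{\pi_*}(s,a)$, we have

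$$A^i_*(s,a^{\mathcal P^i},a^i)=q(a^i)-\sum_b\pi^i_*(b|s,a^{\mathcal P^i})\,q(b).$$

It follows from this and (10) that

$$\mathbb E_{\pi^{(m)}}Q_{\pi_*}(s,a)-\mathbb E_{\pi^{(m-1)}}Q_{\pi_*}(s,a)=\mathbb E_{\pi'}A^i_*(s,a^{\mathcal P^i},a^i)\le0.$$

Summing over $m$ gives $\mathbb E_{\pi'}Q_{\pi_*}(s,a)\le V_{\pi_*}(s)$. By (1), $V_{\pi'}(\mu)\le V_{\pi_*}(\mu)$. Singletons are nested, so $\pi_*$ is Nash.

**(b)** If $d^{\pi_*}_\mu(s)>0$, then $s$ is persistent. If $\mathcal P^i$ is a clique, Lemmas A.8 and A.7 give $A^i_*(s,\cdot,\cdot)\le0$. The iterates $\pi_t$ are therefore a sequence as in Definition 4.2, for all such agents and states at once.

**(c)** Let $s$ be persistent, and suppose $P(s'|s,a)>0$ for some $a$. By Lemma A.9(1), there are a clique $B$ and $c>0$ such that $P(s'|s,\bar a)\ge c$ whenever $\bar a^B=a^B$. By (9), $d_t(s')\ge\gamma c\,w_t(s,a^B)$, so $s'$ is persistent by Lemma A.8. Hence every state reachable from the support of $\mu$ is persistent.

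At such a state, Lemmas A.8 and A.7 give $A^i_*\le0$ for all $i$. The function

$$Q_t(s,\cdot)=r(s,\cdot)+\gamma\sum_{s'}P(s'|s,\cdot)V_{\pi_t}(s')$$

is clique-additive. Applying Lemma A.9(2) and letting $t\to\infty$ gives

$$Q_{\pi_*}(s,a)-V_{\pi_*}(s)=\sum_iA^i_*(s,a^{\mathcal P^i},a^i)\le0\qquad\text{for every }a.$$

By (1), $\pi_*$ is optimal. ∎

*Proof of Corollary 5.4.* The complete DAG is perfect and every game decomposes over it, which gives part 1.

For part 2, a graph of treewidth $w$ lies in a chordal graph whose cliques have at most $w+1$ vertices. Orient that graph along the reverse of a perfect elimination ordering. The resulting DAG is perfect, has at most $w$ parents per agent, and the game decomposes over it.

For part 3, the proof of (b) gives $A^i_*\le0$ everywhere. Apply Lemma A.9(2), under $\pi_t$, to the clique-additive approximation of $Q_{\pi_*}(s,\cdot)$. Replacing it by $Q_t(s,\cdot)$ changes the left side by at most $2\varepsilon+o(1)$ and the right side by at most $2N\varepsilon+o(1)$. Hence $Q_{\pi_*}(s,a)-V_{\pi_*}(s)\le2(N+1)\varepsilon$, and (1) completes the proof. ∎

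## B. Proof of Theorem 6.1

Each game below has one state, so $Q_t(s,a)$ equals $r(a)$ plus a term independent of $a$. The agents named have actions $\{0,1\}$, and all others have a single action.

Consider an agent that plays $1$ with probability $p_t$ after a given parent action of weight $w_t$. Let $D_t$ be its expected gain there from playing $1$ rather than $0$. By Lemma 5.1, the log-odds $\ell_t$ of action $1$ obey

$$\ell_{t+1}=\ell_t+2\eta w_tp_t(1-p_t)D_t.\tag{11}$$

**(a)** Let $R(0,0)=1$, $R(1,1)=2$ and $R(0,1)=R(1,0)=0$. Since $C$ is not nested, there are $i<j$ in $C$ with $\mathcal P^i_+\not\subseteq\mathcal P^j$.

*Case 1: $i\notin\mathcal P^j$.* Take $r=R(a^i,a^j)$. The two agents act independently and play $1$ with probabilities $p$ and $q$. Their gains are $3q-1$ and $3p-1$. Start at $p=q=1/4$. By (11), both probabilities decrease forever. The limiting reward per step is $1-p-q+3pq\le1$, whereas the two agents can jointly obtain $2$.

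*Case 2: $i\in\mathcal P^j$, and some $k\in\mathcal P^i$ is not in $\mathcal P^j$.* The graph induced on these three agents is $k\to i\to j$. Take $r=R(a^k\oplus a^i,a^j)$, where $\oplus$ is addition modulo $2$. Consider the policies in which:

- agent $k$ is uniform;
- agent $i$ plays $1-a^k$ with a probability $p$ that does not depend on $a^k$;
- agent $j$ plays $1$ with a probability $q$ that does not depend on $a^i$.

Under such a policy, $a^k\oplus a^i$ is independent of $a^k$, and it is also independent of $a^i$. Agent $k$ therefore has gain $0$. After either parent action, agent $i$ gains $3q-1$ from playing $1-a^k$, and agent $j$ gains $3p-1$ from playing $1$. All these parent actions have probability $1/2$, so (11) preserves this family of policies.

Starting at $p=q=1/4$, the limiting reward is at most $1$, as in Case 1. Agents $i$ and $j$ obtain $2$ by switching to $p=q=1$.

**(b)** Rename agent $i$ as $3$ and two of its nonadjacent parents as $1$ and $2$. The induced graph is $1\to3\leftarrow2$. Ding et al. (2025) use this graph to exhibit a suboptimal locally optimal policy. Here we show that the dynamics can also fail to learn agent 3's best response. Take

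$$r=(a^1+a^2)(2a^3-1)-\tfrac32a^3.$$

This reward is additive over the two edges, and its values are as follows.

| $a^1+a^2$ | $a^3=0$ | $a^3=1$ |
|---|---|---|
| $0$ | $0$ | $-3/2$ |
| $1$ | $-1$ | $-1/2$ |
| $2$ | $-2$ | $1/2$ |

Let $x_t$ and $y_t$ be the probabilities that agents 1 and 2 play $1$, and let $z_t=\pi^3_t(1|0,0)$. Initialize anywhere in the open set where $x_0,y_0<1/10$ and $z_0<1/6$.

By (11), $z_t$ decreases. Writing $\bar r(a^1,a^2)$ for the reward averaged over agent 3's response, we therefore have at all times

$$\bar r(0,0)\ge-\tfrac14,\qquad \bar r(1,0),\ \bar r(0,1)\in[-1,-\tfrac12],\qquad \bar r(1,1)\le\tfrac12.$$

While $y_t\le1/10$, the gain of agent 1 is at most

$$-\tfrac14(1-y_t)+\tfrac32y_t\le-\tfrac3{40}.$$

The symmetric bound holds for agent 2. By induction, $x_t$ and $y_t$ decrease forever.

By (11), the log-odds of agent 1 satisfy $\ell_{t+1}\le\ell_t-cx_t$ for a constant $c>0$. Hence

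$$e^{-\ell_{t+1}}\ge e^{-\ell_t}(1+cx_t)=e^{-\ell_t}+c(1-x_t)\ge e^{-\ell_t}+0.9c.$$

So $x_t=O(1/t)$, and likewise $y_t=O(1/t)$. The limiting reward per step is at most $0$, while the optimum is $1/2$. Thus $\pi_*$ is not optimal.

Finally, the parent action $(1,1)$ has weight $x_ty_t/(1-\gamma)=O(t^{-2})$, which is summable. By (11), agent 3's log-odds after $(1,1)$ have a finite limit, so $\pi^3_*(0|1,1)>0$. Along every sequence of fully mixed policies tending to $\pi_*$, the advantage of action $1$ after $(1,1)$ tends to $\tfrac52\,\pi^3_*(0|1,1)>0$. Agent 3 is therefore not sequentially rational. ∎
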